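\documentclass{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Ck}{\mathfrak{C}}
\newcommand{\Dk}{\mathfrak{D}}

\title{Proportional Division of Multi-layered Cakes\\ with Any Number of Layers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the division of an $m$-layered cake among $n\geq m$ agents with additive valuations, where an agent may receive at most one interval of each layer and may never hold two layers at the same time. A proportional division of this kind is known to exist, but procedures for finding one were known only for $m=2^a$ and $m=2^a3$. We give a deterministic protocol for every $m$ and every $n\geq m$, which answers a question of Sanpui. It uses $O(n\log n+m^2)$ short and long knife queries, where the long knife may be applied to parts of the cake, and its output has at most $n+m-2$ cuts. This number of cuts is optimal in the worst case. If each query is charged for the number of layers it involves, the protocol costs $O(n\log n+nm)$, and we prove a matching lower bound for deterministic protocols. For valuations of arbitrary sign we obtain the same kind of division with $O(n^2)$ queries.
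\end{abstract}

\section{Introduction}\label{sec:intro}
Suppose that the members of a laboratory share several instruments for a day. They disagree about which instruments matter and about which hours are convenient. Nobody can operate two instruments at once, and nobody wants to set up the same instrument twice. They would like a timetable that gives everyone a fair share, and they would like to find it by answering a small number of questions.

With a single instrument this is the classical cake cutting problem \cite{RW,Steinhaus}. A division among $n$ agents is \emph{proportional} if every agent receives at least $\frac1n$ of her value for the whole cake. A proportional division into intervals can be found with $O(n\log n)$ queries \cite{EvenPaz}, and no deterministic protocol does asymptotically better \cite{EP}.

With several instruments we cannot divide each one separately, since an agent might be booked twice for the same hour. Hosseini, Igarashi and Searns \cite{HIS} model this situation by a cake with $m$ layers over a common time axis. A division is \emph{feasible} if no agent holds two layers at once, and \emph{contiguous} if every agent holds at most one interval of each layer. For $n\geq m$ agents, they construct a feasible and contiguous proportional division when $m$ is a power of two. Sanpui \cite{Sanpui} does so for $m=3$ and $m=2^a3$, and asks for a procedure that works for arbitrary $m$. We give such a procedure.

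\subsection{Our results}
We use the short and long knife queries of \cite{HIS}. As in \cite{HIS,Sanpui}, the long knife may be applied to a cake formed from parts of the original layers. The \emph{width} of a query is the number of original layers it involves.

In Section~\ref{sec:prop} we prove the main result, Theorem~\ref{thm:main}. For all $n\geq m$ and non-negative additive valuations, a complete, feasible and contiguous proportional multi-allocation with at most $n+m-2$ cuts can be computed deterministically by
\[
O(n\log n+m^2)\ \text{ queries of total width }\ O(n\log n+nm).
\]
No cut query involves more than two layers. If valuations may take both signs, as with chores, then $10n^2$ queries suffice (Theorem~\ref{thm:core}). We also obtain a polynomial-time algorithm for rational piecewise constant densities, and an approximate protocol that uses only the short knife.

In Section~\ref{sec:lower} we show that $n+m-2$ cuts are sometimes necessary, and that every deterministic protocol needs $\Omega(n\log n)$ queries and total width $\Omega(n\log n+nm)$. Thus the number of cuts and the order of the total width in Theorem~\ref{thm:main} are optimal throughout the range $n\geq m$. The order of the number of queries is optimal when $m=O(\sqrt{n\log n})$.

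\begin{table}[htbp]
\caption{Complete, feasible and proportional multi-allocations for $n\geq m$ agents.}
\centering
\begin{tabular}{|c|c|c|c|}
\hline
Layers ($m$) & Contiguous & Computation & Reference\\
\hline
$2^a$ & yes & procedure, no query bound stated & \cite{HIS}\\
$3$ and $2^a3$ & yes & procedure, no query bound stated & \cite{Sanpui}\\
any & yes & existence only & \cite{IM}\\
any & no & $O(nm^2)$ short evaluations, $O(nm)$ long cuts & \cite{HIS}\\
\hline
any & yes & $O(n\log n+m^2)$ queries & Theorem~\ref{thm:main}\\
\hline
\end{tabular}
\end{table}

\subsection{Related Work}
The recursive procedures of Hosseini et al.\ \cite{HIS} and Sanpui \cite{Sanpui} halve the agents and the layers at a \emph{majority switching point}, which is the reason for their restrictions on $m$. Such a point is shown to exist by a compactness argument. Our protocol does not need one. Igarashi and Meunier \cite{IM} prove existence for all $n\geq m$ by equivariant topology, and Theorem~\ref{thm:core} gives an elementary proof of this fact. Kawase, Roy and Sanpui \cite{KRS} determine the optimal number of cuts in a related problem, proportional division of a single cake into shares of equal length.

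Several of our ingredients come from earlier work. Merging the two parts of a diagonal piece into one layer is due to Hosseini et al.\ \cite{HIS}. Sanpui's proof for three agents \cite{Sanpui} removes a diagonal piece from two layers and merges what is left of them. A similar exchange between two machines appears in interval scheduling \cite{BSV}. Giving a piece to the agent with the first mark is the rule of Banach and Knaster \cite{Steinhaus}. Our matching step comes from the lone divider method \cite{Kuhn}, in the form given by Aigner-Horev and Segal-Halevi \cite{AS}. That method also underlies the non-contiguous protocol of \cite{HIS}. Our recursion on the agents follows Even and Paz \cite{EvenPaz}.

The new point is that no agent has to divide the cake into equal shares. We keep the unallocated cake as a family of merged layers, no two of which meet the same original layer. Either some of these can be handed out as they stand, or one of them is too poor for everybody, and then a single agent can be served from just two of them. Both steps preserve the structure of the family, which gives contiguity.

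\section{Preliminaries}\label{sec:prelim}
Let $\mathcal N=\{1,\dots,n\}$ be the agents and $\mathcal M=\{1,\dots,m\}$ the layers. An \emph{$m$-layered cake} is a sequence $\Ck=(L_l)_{l\in\mathcal M}$ of closed intervals $L_l\subseteq[0,1]$. Agent $i$ has an integrable density $v_{il}$ on $L_l$, and we write $V_{il}(X)=\int_X v_{il}$. Except in Theorem~\ref{thm:core}, the densities are non-negative and $\sum_l V_{il}(L_l)=1$ for every $i$. We ignore finite sets of points throughout.

A \emph{layered piece} is a sequence $P=(P_l)_{l\in\mathcal M}$ in which $P_l\subseteq L_l$ is a finite union of intervals. Its value to agent $i$ is $V_i(P)=\sum_l V_{il}(P_l)$. It is \emph{contiguous} if each $P_l$ is an interval or empty, and \emph{non-overlapping} if the sets $P_l$ are pairwise disjoint. A \emph{subcake} consists of some of the layers, each restricted to a closed interval, which may be degenerate. A contiguous non-overlapping piece of a subcake has the same two properties in $\Ck$.

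A \emph{multi-allocation} $(\mathcal P_1,\dots,\mathcal P_n)$ gives disjoint layered pieces to the agents. It is \emph{complete} if the pieces cover $\Ck$, \emph{contiguous} if they are all contiguous, and \emph{feasible} if they are all non-overlapping. We assume $n\geq m$, since $m$ copies of $[0,1]$ otherwise have no complete feasible multi-allocation. A \emph{cut} of a complete multi-allocation is a pair $(l,x)$ such that the owner of layer $l$ changes at the interior point $x$ of $L_l$.

\subsection{Fairness notions}
\textbf{Definition 1.} A multi-allocation is \emph{proportional} if $V_i(\mathcal P_i)\geq V_i(\Ck)/n$ for all $i\in\mathcal N$.

\noindent
\textbf{Definition 2.} A multi-allocation is \emph{$\varepsilon$-proportional} if $V_i(\mathcal P_i)\geq V_i(\Ck)/n-\varepsilon$ for all $i\in\mathcal N$.

\subsection{Computational model}
A protocol learns about the valuations through queries, each addressed to one agent $i$.

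\medskip\noindent
\textbf{Short knife.} A \emph{short evaluation} returns $V_{il}([x,y])$. A \emph{short cut}, given $l$, $x$ and $r$, returns the least $y\geq x$ with $V_{il}([x,y])=r$. These queries have width $1$.

\medskip\noindent
\textbf{Long knife.} Take a subcake $(I_l)_{l\in U\cup W}$, where $U,W\subseteq\mathcal M$ are disjoint. The diagonal piece $LR(x)$ consists of $I_l\cap[0,x]$ for $l\in U$ and $I_l\cap[x,1]$ for $l\in W$. A \emph{long evaluation} returns $V_i(LR(x))$. A \emph{long cut}, given $r$, returns the least $x\in[0,1]$ with $V_i(LR(x))=r$. These queries have width $|U|+|W|$.

\medskip
A cut query whose equation has no solution reports this. Our definition covers the long knife on the merged cakes of \cite{HIS,Sanpui}, and the lower bounds hold in this generality. The protocols need much less. Their long cuts have $|U|,|W|\leq1$, and their long evaluations only ask for the total value of a subcake. A long evaluation of width $w$ can always be replaced by $w$ short ones.

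\subsection{Tracks}
Suppose that every layer is $[0,1]$. A \emph{track} is a layered piece given by points $0=t_0<t_1<\dots<t_r=1$ and \emph{distinct} layers $l_1,\dots,l_r$. It consists of the interval $[t_{j-1},t_j]$ of layer $l_j$ for $j=1,\dots,r$. These intervals are its \emph{segments}, and $t_1,\dots,t_{r-1}$ are its \emph{joints}. Every track is contiguous and non-overlapping. We write $T[x,y]$ for the part of a track $T$ between times $x$ and $y$. A family of tracks is \emph{separated} if no layer is used by two of them.

\begin{lemma}\label{lem:exchange}
Let $A$ and $B$ be distinct members of a separated family. For $x\in[0,1]$ put
\[
P(x)=A[0,x]\cup B[x,1],\qquad Q(x)=B[0,x]\cup A[x,1].
\]
Then $P(x)$ and $Q(x)$ are tracks that partition $A\cup B$. The family remains separated when $A$ and $B$ are replaced by the single track $Q(x)$.
\end{lemma}
\begin{proof}
At each time, one of the two pieces follows $A$ and the other follows $B$. Neither uses a layer twice, because $A$ and $B$ are tracks with no layer in common. Finally, $Q(x)$ uses only layers of $A$ and $B$, and no other member of the family uses these.
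\end{proof}

\begin{figure}[htbp]
\centering
\begin{tikzpicture}
\fill[gray!25] (0,.7) rectangle (4.5,1.4);
\fill[gray!25] (4.5,0) rectangle (9,.7);
\draw (0,0) rectangle (9,1.4);
\draw (0,.7)--(9,.7);
\draw[very thick] (4.5,0)--(4.5,1.4);
\draw[dashed] (1.2,.7)--(1.2,1.4);
\draw[dashed] (7.8,.7)--(7.8,1.4);
\draw[dashed] (3.5,0)--(3.5,.7);
\node at (-.4,1.05) {$A$};
\node at (-.4,.35) {$B$};
\node at (0,1.65) {$0$};
\node at (4.5,1.65) {$x$};
\node at (9,1.65) {$1$};
\node at (2.3,1.05) {$P(x)$};
\node at (6.4,.35) {$P(x)$};
\node at (2.3,.35) {$Q(x)$};
\node at (6.4,1.05) {$Q(x)$};
\end{tikzpicture}
\caption{An exchange between two tracks. Dashed lines are joints.}
\end{figure}

\section{Proportional multi-layered cake cutting}\label{sec:prop}
We first give a protocol with $O(n^2)$ queries for every number of layers. We then speed it up when there are many more agents than layers. The first protocol uses a known fact about envy-free matchings \cite{AS}, whose proof we include.

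\begin{lemma}\label{lem:matching}
Consider a bipartite graph with sides $R$ and $\mathcal T$, where $|R|=|\mathcal T|\geq1$ and every vertex of $\mathcal T$ has a neighbour. One can find in polynomial time a non-empty matching such that no unmatched vertex of $R$ is adjacent to a matched vertex of $\mathcal T$.
\end{lemma}
\begin{proof}
Take a maximum matching $\mu$. If it is perfect, we are done. Otherwise choose an unmatched $T_0\in\mathcal T$, and let $X\subseteq R$ be the set of vertices reachable from $T_0$ by alternating paths. This set is non-empty. All its vertices are matched, as there is no augmenting path. If $i\in X$ and $j$ is adjacent to $\mu(i)$, then an alternating path to $i$ either contains $j$ or extends through $\mu(i)$ to $j$. Hence $j\in X$, and the restriction of $\mu$ to $X$ is as required.
\end{proof}

\begin{theorem}\label{thm:core}
Let $n\geq m\geq1$. Allow the densities to have arbitrary signs and totals, and allow real targets $r$ in cut queries. A complete, feasible and contiguous proportional multi-allocation with at most $n+m-2$ cuts can be computed deterministically by at most $10n^2$ queries, each of width at most two.
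\end{theorem}
\begin{proof}
Extend every layer to $[0,1]$ with density zero, and add $n-m$ dummy layers of density zero. Deleting the added parts at the end preserves values, completeness, feasibility and contiguity. A query about the extended cake is asked by intersecting its intervals with the original layers.

Put $\tau_i=V_i(\Ck)/n$. Agent $i$ \emph{accepts} a piece $P$ if $V_i(P)\geq\tau_i$, and \emph{rejects} it otherwise. Let $R$ be the set of agents not yet served. We maintain the following invariant.
\begin{enumerate}
\item[(I1)] Every served agent holds one track, which she accepts.
\item[(I2)] The unallocated cake is a separated family $\mathcal T$ of $|R|$ tracks.
\item[(I3)] Every $i\in R$ satisfies $\sum_{T\in\mathcal T}V_i(T)\geq|R|\,\tau_i$.
\item[(I4)] We know the value of every segment in $\mathcal T$ to every $i\in R$.
\end{enumerate}
Initially $\mathcal T$ consists of the $n$ layers, and $m$ short evaluations per agent give $\tau_i$ and (I4). By (I3), every agent in $R$ accepts some track of $\mathcal T$. While $R\neq\emptyset$, we proceed according to the following two cases.

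\medskip\noindent
\textbf{Case 1: every track of $\mathcal T$ is accepted by an agent of $R$.}
Apply Lemma~\ref{lem:matching} to the acceptance graph, and give each matched track to its matched agent. An agent $i$ who remains values each removed track at less than $\tau_i$, so (I3) is preserved. The other conditions are immediate, and no query is needed.

\medskip\noindent
\textbf{Case 2: some $B\in\mathcal T$ is rejected by every agent of $R$.}
Choose $A\in\mathcal T$ that some agent of $R$ accepts. Then $A\neq B$. With $P(x)$ and $Q(x)$ as in Lemma~\ref{lem:exchange}, define
\[
h(x)=\max_{i\in R}\bigl(V_i(P(x))-\tau_i\bigr).
\]
This function is continuous. Since $P(0)=B$ and $P(1)=A$, we have $h(0)<0\leq h(1)$. Below we find a point $x^*$ with $h(x^*)=0$. We give $P(x^*)$ to an agent who attains the maximum at $x^*$, and we replace $A$ and $B$ by $Q(x^*)$. We call this step an \emph{exchange}. Conditions (I1) and (I2) follow from $h(x^*)=0$ and Lemma~\ref{lem:exchange}. Condition (I3) is preserved because $V_i(P(x^*))\leq\tau_i$ for all $i\in R$.

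\medskip\noindent
\textbf{Finding $x^*$.}
We keep an interval $[s,t]$ with $h(s)<0\leq h(t)$, starting from $[0,1]$. To \emph{test} a point $y\in(s,t)$, we determine $V_i(A[0,y])$ and $V_i(B[y,1])$ for all $i\in R$. By (I4), this takes at most two short evaluations per agent. We then set $s=y$ if $h(y)<0$, and $t=y$ otherwise. We run two loops, one after the other.
\begin{enumerate}
\item While $A$ has a joint in $(s,t)$, test the leftmost such joint.
\item While $B$ has a joint in $(s,t)$, test the rightmost such joint.
\end{enumerate}
Afterwards $A[s,t]$ lies in one layer $a$, and $B[s,t]$ lies in one layer $b\neq a$. Consider the long knife on these two intervals, with $U=\{a\}$ and $W=\{b\}$. For $x\in[s,t]$,
\[
V_i(P(x))=V_i(A[0,s])+V_i(LR(x))+V_i(B[t,1]).
\]
Ask every $i\in R$ the cut query with target $r_i=\tau_i-V_i(A[0,s])-V_i(B[t,1])$, a number that we already know. The function $V_i(LR(x))$ is constant and smaller than $r_i$ on $[0,s]$, and it is constant on $[t,1]$. So the answer of agent $i$, if there is one, is the first point of $(s,t]$ at which $V_i(P(x))=\tau_i$.

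Since $h(t)\geq0$, the intermediate value theorem shows that some agent returns a point. Let $x^*$ be the least point returned. No $i\in R$ has $V_i(P(x^*))>\tau_i$, for she would then have returned an earlier point. Hence $h(x^*)=0$. Two more short evaluations per agent, on the segments split at $x^*$, restore (I4).

Each case serves at least one agent, so the protocol terminates. By (I1) and (I2), its output is proportional, feasible, contiguous and complete. An exchange requires $|R|\geq2$, so the number $E$ of exchanges is at most $n-1$.

\medskip\noindent
\textbf{Number of queries.}
For a given exchange, let $d$ be the number of joints of $A$ in $[0,x^*]$ plus the number of joints of $B$ in $[x^*,1]$. In the first loop, a test that moves $t$ ends the loop. Every other test moves $s$ to a new joint of $A$, and this joint is at most $x^*$. In the second loop, a test that moves $s$ ends the loop. Every other test moves $t$ to a new joint of $B$, and this joint is at least $x^*$. The exchange therefore makes at most $d+2$ tests.

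The joints of $Q(x^*)$ are those of $B$ before $x^*$, those of $A$ after $x^*$, and possibly $x^*$ itself. So if $J$ is the number of joints in $\mathcal T$, counted track by track, then the exchange leaves at most $J-d+1$ joints. Initially $J=0$, and Case~1 does not increase $J$. As $J$ is never negative, the numbers $d$ sum to at most $E$. Hence there are at most $3E$ tests in all. Each agent answers at most
\[
m+2\cdot3E+3E\leq m+9(n-1)<10n
\]
queries.

\medskip\noindent
\textbf{Number of cuts.}
Cuts arise only when an exchange splits a segment, and an exchange splits at most one segment in each of its two tracks. Call a track \emph{real} if it uses a layer that is not a dummy. The number of real tracks in $\mathcal T$ starts at $m$ and never increases. An exchange between two real tracks requires this number to be at least two and lowers it, so there are at most $m-1$ such exchanges. Any other exchange cuts at most one original layer. The output thus has at most $E+(m-1)\leq n+m-2$ cuts.
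\end{proof}

We return to non-negative normalized valuations. On a subcake of such a cake, the targets in the proof above satisfy $0<r_i\leq\tau_i\leq1$, so only ordinary cut queries are used.

When there are at least twice as many agents as layers, we can lay the layers end to end and perform one step of the Even--Paz protocol, since either half of the agents is still large enough to cover all the layers. The next lemma carries out this step without finding the mark of every agent. Its selection routine combines pruning around an approximate median \cite{BFPRT} with an up-and-down counter of the kind used to estimate quantiles \cite{MMS}. A related walk is used to find approximate medians in \cite{Monotone}, and we claim no novelty for this routine.

\begin{lemma}\label{lem:halving}
Let $\Dk=(I_1,\dots,I_p)$ be a subcake, and let $K$ be a set of $k\geq2p$ agents with $V_i(\Dk)\geq k/n$ for all $i\in K$. Put $k_1=\lfloor k/2\rfloor$ and $k_2=\lceil k/2\rceil$. We can find an index $c$, a point $x\in I_c$, and a partition $K=K_1\cup K_2$ with $|K_j|=k_j$, such that the subcakes
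\[
\Dk_1=(I_1,\dots,I_{c-1},I_c\cap[0,x]),\qquad
\Dk_2=(I_c\cap[x,1],I_{c+1},\dots,I_p)
\]
satisfy $V_i(\Dk_j)\geq k_j/n$ for $j=1,2$ and all $i\in K_j$. This takes $O(k+p\log p)$ evaluations and short cuts, of total width $O(kp)$.
\end{lemma}
\begin{proof}
Let $S_i(z)$ be the value to agent $i$ of the first $z$ layers of $\Dk$, with $S_i(0)=0$. Let $c_i\in\{1,\dots,p\}$ be the least $z$ with $S_i(z)\geq k_1/n$. One evaluation of width at most $p$ decides whether $c_i\leq z$. We take $c$ to be the $k_1$-th smallest of the numbers $c_i$, counted with multiplicity.

\medskip\noindent
\textbf{Finding $c$.}
We keep a set of \emph{active} agents, initially $K$, and a rank $\rho$ such that $c$ is the $\rho$-th smallest of their numbers. Suppose that $q\geq2p$ agents are active. Start a counter at $z=0$ and process the active agents one at a time.
\begin{itemize}
\item If $c_i>z$, call $i$ \emph{rising}, give her the label $z+1$, and increase $z$ by one.
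\item If $c_i\leq z$, call $i$ \emph{falling}, give her the label $z$, and decrease $z$ by one.
\end{itemize}
The counter stays in $\{0,\dots,p\}$, and the labels lie in $\{1,\dots,p\}$. For a rising agent $c_i$ is at least her label, and for a falling agent it is at most her label. The agents with label $\lambda$ are those who move the counter between $\lambda-1$ and $\lambda$, so they are alternately rising and falling. We can therefore form at least $(q-p)/2\geq q/4$ disjoint pairs, each consisting of a rising and a falling agent with the same label.

Let $\gamma$ be a median of the labels of these pairs. Then at least $q/8$ active agents have $c_i\geq\gamma$, and at least $q/8$ have $c_i\leq\gamma$. Two more evaluations per active agent divide them into the classes $c_i<\gamma$, $c_i=\gamma$ and $c_i>\gamma$. If rank $\rho$ falls in the middle class, then $c=\gamma$. Otherwise we keep the class in which it falls and adjust $\rho$. At most $7q/8$ agents stay active. All these rounds together use at most $3k\sum_{j\geq0}(7/8)^j=24k$ evaluations.

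If fewer than $2p$ agents are active, we find each of their numbers by binary search, and read off $c$. This takes $O(p\log p)$ evaluations. When $r$ candidates for $c_i$ remain, we already know the value of all layers before them, so we ask only for the value of the first $\lfloor r/2\rfloor$ candidate layers. At least that many candidates are eliminated. The widths thus sum to less than $p$ for each agent, and to less than $2p^2\leq kp$ in all.

\medskip\noindent
\textbf{Finding $x$.}
Ask every $i\in K$ for $S_i(c-1)$ and $S_i(c)$. If $c_i=c$, use a short cut to find the least $x_i\in I_c$ for which $I_c\cap[0,x_i]$ is worth $k_1/n-S_i(c-1)$ to her. List first the agents with $c_i<c$, then those with $c_i=c$ in non-decreasing order of $x_i$, and then the rest. The $k_1$-th agent on the list has $c_i=c$. Let $x$ be her mark, and let $K_1$ consist of the first $k_1$ agents. Since densities are non-negative, the agents of $K_1$ value $\Dk_1$ at $k_1/n$ or more. The other agents value it at $k_1/n$ or less, so they value $\Dk_2$ at $k_2/n$ or more.
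\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
For any number $m$ of layers and any number $n\geq m$ of agents with non-negative densities, a deterministic protocol computes a complete, feasible and contiguous proportional multi-allocation with at most $n+m-2$ cuts. It makes $O(n\log n+m^2)$ queries of total width $O(n\log n+nm)$, and each of its cut queries has width at most two.
\end{theorem}
\begin{proof}
The protocol is recursive. A call receives a subcake $\Dk$ with $p$ layers and a set of $k\geq p$ agents, each of whom values $\Dk$ at $k/n$ or more. The first call receives $\Ck$ and $\mathcal N$.

If $k\geq2p$, we apply Lemma~\ref{lem:halving} and recurse on both parts. These calls are valid, since each has at most $p$ layers and at least $\lfloor k/2\rfloor\geq p$ agents. If $k<2p$, the call is a \emph{leaf}, and we apply Theorem~\ref{thm:core} to its subcake and its agents. Each of them receives a contiguous non-overlapping piece worth at least $V_i(\Dk)/k\geq1/n$. The leaves partition both the cake and the agents, so the output is complete, feasible, contiguous and proportional.

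A split produces subcakes with $p_1=c$ and $p_2=p-c+1$ layers, so $(p_1-1)+(p_2-1)=p-1$. Consequently
\begin{equation}\label{eq:sums}
\sum k\leq n\qquad\text{and}\qquad\sum(p-1)\leq m-1
\end{equation}
when the sums run over all calls at one depth, and also when they run over all leaves.

\medskip\noindent
\textbf{Number of cuts.}
If there are $\ell$ leaves, there are $\ell-1$ splits, each making at most one cut. By Theorem~\ref{thm:core} and \eqref{eq:sums}, the number of cuts is at most
\[
\ell-1+\sum_{\text{leaves}}\bigl((k-1)+(p-1)\bigr)\leq(\ell-1)+(n-\ell)+(m-1)=n+m-2.
\]

\noindent
\textbf{Cost of the leaves.}
A leaf has $k\leq2(p-1)+1$, and hence $k^2\leq8(p-1)^2+2$. By Theorem~\ref{thm:core} and \eqref{eq:sums}, the leaves use $O(m^2+n)$ queries in all, each of width at most two.

\medskip\noindent
\textbf{Cost of the splits.}
A call that splits at depth $j$ has $2\leq k\leq\lceil n/2^j\rceil$. Thus $j<\log_2n$ and $k\leq2n/2^j$. By Lemma~\ref{lem:halving} and \eqref{eq:sums}, the total width of the splits at depth $j$ is at most a constant times
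\[
\sum kp=\sum k+\sum k(p-1)\leq n+\frac{2nm}{2^j}.
\]
Summing over $j$ gives $O(n\log n+nm)$.

Since $p\log p\leq2(p-1)\log m$, the splits at one depth make $O(n+m\log m)$ queries. All splits together make $O((n+m\log m)\log n)$ queries. If $m\log m\leq n$, this is $O(n\log n)$. Otherwise $\log n=O(\log m)$, and it is $O(m\log^2m)=O(m^2)$. Adding the cost of the leaves and using $m^2\leq nm$ gives both bounds.
\end{proof}

The protocol also yields an efficient algorithm when the valuations are given explicitly.

\begin{corollary}\label{cor:time}
Let $n\geq m$, and let the densities be non-negative and piecewise constant, given by rational layer endpoints, breakpoints and values. A multi-allocation as in Theorem~\ref{thm:main} can be computed in time polynomial in the length of the input.
\end{corollary}
\begin{proof}
Every query can be answered by scanning the breakpoints, and the protocol otherwise performs polynomially many arithmetic and matching operations. It remains to bound the bit length of the marks. At most $n-1$ marks are retained, one for each split or exchange. Every interval that the protocol considers has its endpoints among $0$, $1$, the layer endpoints, the retained marks and the current mark.

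A mark is the first point at which a piecewise affine function, starting below its target, reaches that target. The slope just to the left of the mark is therefore positive. Hence the mark satisfies a linear equation in itself and the earlier retained marks, in which its own coefficient is non-zero. The coefficients come from $O(m)$ affine pieces of the functions $y\mapsto V_{il}(L_l\cap[0,y])$ and from the target, which is $k_1/n$ or $V_i(\Dk)/k$. They have polynomial bit length. So the mark and the earlier retained marks solve a non-singular triangular system of at most $n$ such equations, and Cramer's rule gives the required bound.
\end{proof}

If a small error is allowed, the long knife can be dropped.

\begin{corollary}\label{cor:short}
Let $n\geq m$ and $0<\varepsilon<1$, and let the densities be non-negative and normalized. A complete, feasible and contiguous $\varepsilon$-proportional multi-allocation with at most $n+m-2$ cuts can be computed by $O(n\log n+nm+m^2\log(m/\varepsilon))$ short knife queries.
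\end{corollary}
\begin{proof}
Replace each long evaluation by short ones. The only long queries left are the cuts that find $x^*$ in an exchange, inside a leaf with $k<2m$ agents. At that point $h(s)<0\leq h(t)$, and $A[s,t]$ lies in one layer $a$. Put $w_i=V_{ia}([s,t])$ and $w=\sum_{i\in R}w_i\leq k$.

While $w>\varepsilon$, ask each $i\in R$ with $w_i>0$ for a point $y_i$ with $V_{ia}([s,y_i])=w_i/2$, and test a median $y$ of these points with respect to the weights $w_i$. In layer $a$, each of $[s,y]$ and $[y,t]$ has total value at least $w/4$ to the agents of $R$. The test therefore reduces $w$ to at most $3w/4$. After $O(\log(k/\varepsilon))$ rounds of $O(k)$ queries we have $w\leq\varepsilon$.

Now take $x^*=s$, and give $P(s)$ to an agent $i$ who accepts $P(t)$. She gets $V_i(P(s))\geq V_i(P(t))-w_i\geq\tau_i-\varepsilon$. All agents of $R$ reject $P(s)$, so (I3) holds exactly and errors do not accumulate. The counts of cuts and of tests at joints in Theorem~\ref{thm:core} hold for any $x^*\in[s,t]$. A leaf makes at most $k-1$ exchanges, and $\sum_{\text{leaves}}k(k-1)=O(m^2)$ by \eqref{eq:sums} and $k<2p$. This gives the stated bound.
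\end{proof}

\section{Lower bounds for multi-layered cake cutting}\label{sec:lower}
In this section every layer is $[0,1]$. None of the bounds uses contiguity. We begin with the number of cuts.

\begin{theorem}\label{thm:cuts}
For all $n\geq m\geq1$ there is an instance in which every complete, feasible and proportional multi-allocation has at least $n+m-2$ cuts.
\end{theorem}
\begin{proof}
Let every agent have density one on the first layer and zero elsewhere. Every agent must receive a part of the first layer of positive length, so that layer has at least $n-1$ cuts. By feasibility, no agent can then own the whole of another layer. By completeness, each of the other $m-1$ layers has a cut.
\end{proof}

For the query bounds we recall the following result of Edmonds and Pruhs \cite{EP}.

\begin{theorem}[\cite{EP}]\label{thm:EP}
Every deterministic protocol that computes a proportional allocation of a single-layered cake among $n$ agents by evaluation and cut queries makes $\Omega(n\log n)$ queries in the worst case, even if the pieces need not be intervals.
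\end{theorem}

\begin{theorem}\label{thm:lower}
Let $n\geq m\geq1$ and $n\geq2$. Every deterministic protocol that computes a feasible proportional multi-allocation by short and long knife queries needs, in the worst case,
\begin{enumerate}
\item[(a)] $\Omega(n\log n)$ queries, and
\item[(b)] total width at least $n(m-1)$.
\end{enumerate}
In particular, its worst-case total width is $\Omega(n\log n+nm)$.
\end{theorem}
\begin{proof}
(a) Place a single-layered instance on the first layer, and make the other layers worthless. For any long query, $V_i(LR(x))$ is then identically zero, or equals $V_{i1}(I_1\cap[0,x])$, or equals $V_{i1}(I_1)-V_{i1}(I_1\cap[0,x])$. So every query can be answered by a constant number of queries about the first layer. The restriction of the output to that layer is a proportional allocation of the given instance, and Theorem~\ref{thm:EP} applies.

(b) Say that a layer is \emph{touched} for agent $i$ once a query to $i$ has involved it. An adversary answers each query to $i$ as if the layers involved were worthless, provided that some layer remains untouched for $i$. When a query would touch all her remaining layers, the adversary gives her density one on one of those layers and zero elsewhere. This agrees with the earlier answers, and the adversary answers truthfully for her from then on.

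Suppose that the protocol stops while two layers are untouched for some agent $i$. Her piece is non-overlapping, so it misses an interval of positive length in one of these two layers. Spread all her value uniformly over that interval. Give every other agent whose valuation is not yet fixed density one on a layer untouched for her, and zero elsewhere. These valuations agree with all the answers, and agent $i$ receives value zero. This contradicts proportionality. Hence at least $m-1$ layers are touched for each agent, and the total width is at least $n(m-1)$.

The last statement follows by taking the larger of the two bounds.
\end{proof}

\section{Discussion}\label{sec:discussion}
We have shown that a complete, feasible and contiguous proportional multi-allocation can be computed by a bounded protocol for every number $m$ of layers and every number $n\geq m$ of agents. The worst-case number of cuts is exactly $n+m-2$, and the optimal total width of a deterministic protocol is $\Theta(n\log n+nm)$. Since long evaluations can be replaced by short ones, $\Theta(n\log n+nm)$ is also the deterministic query complexity when each query may involve at most two layers. We leave the following questions open.

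\begin{itemize}
\item \textbf{Wide knives.} If a long query costs one unit whatever its width, our bounds are $\Omega(n\log n)$ and $O(n\log n+m^2)$. They do not match when $m$ is much larger than $\sqrt{n\log n}$. Can the case $m=n$ be solved with $o(n^2)$ such queries?

\item \textbf{Short knives only.} Corollary~\ref{cor:short} is approximate. For which $n$ and $m$ does a bounded number of short knife queries suffice for an exactly proportional multi-allocation that is complete, feasible and contiguous?

\item \textbf{Intervals per agent.} Our multi-allocation consists of at most $n+2m-2$ intervals, which is fewer than three per agent on average. Can every agent be guaranteed a number of intervals bounded by an absolute constant?
\end{itemize}

\end{document}
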